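# A Short Barrier Proof for Corruption-Tolerant Asynchronous Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Maity and Mitra (2025) proved a finite-time bound for `Robust Async-Q`, an asynchronous Q-learning algorithm for heavy-tailed, adversarially corrupted rewards. We give a short, self-contained proof of their theorem that uses only Chernoff-type bounds for independent random variables. The main observation is that each coordinate's excess over a deterministic barrier is dominated by a reflected random walk, and that this walk involves neither the iterates nor the observed rewards. For the same algorithm and step-size, the argument improves both the statistical term and the corruption term by a factor of $1/\lambda_{\min}$, where $\lambda_{\min}$ is the smallest visitation probability. Their reward-agnostic and Markovian theorems follow in a few lines.

## 1. Introduction

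Q-learning builds each new estimate from earlier ones, so one bad reward can spread through the whole table. Maity and Mitra (2025), abbreviated MM below, study the case where rewards have only two moments and each is replaced by an arbitrary number with probability $\varepsilon$. Their algorithm feeds a thresholded trimmed mean into the usual update. Their main theorem (MM, Theorem 2) bounds its error after $T$ steps by $\widetilde{\mathcal O}(1/\sqrt T)+\mathcal O(\sqrt\varepsilon)$.

Their proof unrolls a matrix recursion and splits the accumulated error into a martingale and a corruption term. It controls these through four lemmas and an imported theorem on trimmed means, and then solves a convolution inequality by induction. The martingale contains the iterates, which the adversary influences. When the reward scale is unknown, this dependence costs four more lemmas and an inequality of Shamir and Spencer (1987). We ask: *can the random part of the analysis be made independent of the iterates?* Our contributions are as follows.

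• **A Barrier Lemma.** Lemma 2 contains the entire analysis of the Q-learning dynamics. Its proof is one Chernoff bound and one induction. It holds on an event determined by the transitions alone, simultaneously for all sufficiently accurate reward sequences.

• **Finite-Time Rates under I.I.D. Sampling.** Applying this lemma to the second half of the run proves the main theorem of MM, with better dependence on $\lambda_{\min}$ (Theorem 1 and Corollary 1). We also prove the required trimmed-mean bound directly.

• **Unknown Reward Statistics and Markov Sampling.** Theorem 1 permits arbitrarily large thresholds. It therefore yields Theorems 4 and 6 of MM without any further concentration argument.

**Related Work.** The closest later result is due to Maity and Mitra (2026). They obtain the rate in Corollary 1 for a different algorithm, which batches the data, updates synchronously, and also tolerates corrupted states. Corollary 1 shows that, under reward corruption, the original algorithm already has this rate.

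Several of our ingredients have precedents. Confining Q-learning to shrinking boxes goes back to Tsitsiklis (1994). Evaluating the noise at $Q^*$ appears in Wainwright (2019) and Li et al. (2022); the latter obtain our statistical rate, up to logarithms, for bounded uncorrupted rewards. In that setting, Li et al. (2024) and Peng (2026) have a sharper dependence on $1-\gamma$. Peng also uses deterministic envelopes, but they are constant in time and are combined with martingale bounds and a separate analysis of the initial error. For general contractive stochastic approximation, see Qu and Wierman (2020) and Chandak (2026).

The reflected walk is the queueing recursion of Lindley (1952), and we use it in the spirit of Hajek's (1982) drift analysis. Our trimmed-mean proof follows the plan of Lugosi and Mendelson (2021). What we add is a moving barrier for which a single walk absorbs both the transition noise and the randomness of the visits.

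## 2. Background and Problem Formulation

Consider a finite MDP with $N=|\mathcal S||\mathcal A|$ state-action pairs $x=(s,a)$, transition kernel $\mathcal P$, and discount factor $\gamma\in(0,1)$. The reward distribution at $x$ has mean $R(x)$ with $|R(x)|\le\bar R$, and variance at most $\bar\sigma^2$. Here $\bar R,\bar\sigma\ge1$, and we set $\tilde\sigma=\max\{\bar R,\bar\sigma\}$. All norms are $\ell_\infty$ norms. With $V^*(s)=\max_aQ^*(s,a)$, the optimal action-value function satisfies

$$Q^*(x)=R(x)+\gamma\,\mathbb E_{s'\sim\mathcal P(\cdot|x)}V^*(s'),\qquad \|Q^*\|\le\frac{\tilde\sigma}{1-\gamma}.\tag{1}$$

**Assumption 1.** The behavior policy $\mu$ gives every action positive probability, and induces an irreducible, aperiodic chain on $\mathcal S$.

Let $\pi$ be the stationary law of this chain. Write $\lambda_x=\pi(s)\mu(a|s)$ and $\lambda=\lambda_{\min}=\min_x\lambda_x>0$. Until Section 4.1, the transitions $(x_t,s_t')$ are i.i.d., with $\mathbb P(x_t=x)=\lambda_x$ and $s_t'\sim\mathcal P(\cdot|x_t)$.

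**Corrupted Reward Model.** Given the transitions, clean rewards are drawn independently from the reward distributions at the pairs $x_t$. Independent coins mark each time as corrupted with probability $\varepsilon\in[0,1/2)$. The learner sees the clean reward at unmarked times and an arbitrary value at marked times. Every good event below is determined by the transitions, clean rewards and coins, and its conclusion holds for all choices of the corrupted values.

**Problem 1 (MM, Theorem 2).** Let $d_t=Q_t-Q^*$ be the error of `Robust Async-Q`, and let $\bar T$ be its burn-in time; both are specified in Section 3. Suppose

$$T>\max\Big\{\bar T,\frac{\log T}{\lambda(1-\gamma)}\Big\},\qquad \alpha=\frac{\log T}{\lambda(1-\gamma)T}.\tag{2}$$

Show that, with probability at least $1-\delta$,

$$\|d_T\|\le\frac{\|d_0\|}{T}+\mathcal O\left(\frac{\tilde\sigma\log T}{\lambda^{3/2}(1-\gamma)^{5/2}}\sqrt{\frac{\log(NT/\delta)}{T}}+\frac{\bar\sigma\sqrt\varepsilon}{\lambda(1-\gamma)}\right).\tag{3}$$

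## 3. Robust Asynchronous Q-learning Revisited

We describe the algorithm of MM with a general threshold. Fix $\delta_1\in(0,1)$ and put $\ell=\log(8/\delta_1)$.

• **Reward Estimation.** For a data set of size $M$, the trimming level in MM works out to

$$\zeta=12\varepsilon+\frac{128\log(4/\delta_1)+24\ell}{M}.$$

Split the data, without looking at the values, into $\mathcal D_1$ of size $m=\lfloor M/2\rfloor$ and the remainder $\mathcal D_2$. If $\zeta\le1/2$, let $u\le v$ be the points of ranks $\lceil\zeta m\rceil$ and $\lceil(1-\zeta)m\rceil$ in $\mathcal D_1$. The estimator `TRIM` clips the points of $\mathcal D_2$ to $[u,v]$ and averages them.

If $\zeta>1/2$, the two quantile levels cross and MM's description does not define an estimator. This happens for every $M$ when $\varepsilon\ge1/24$; a restriction of this kind is noted by Maity and Mitra (2026). To cover all $\varepsilon<1/2$, we let `TRIM` return a median of the $M$ points in this case. Set

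$$\mathcal C=\max\{100,\ 4/\sqrt{1-2\varepsilon}\}.$$

For $\varepsilon\le0.499$, this is the value $100$ suggested by MM. The proofs work equally with any larger value.

**Lemma 1 (Trimmed Mean).** *Take $M\ge8\ell/(1-2\varepsilon)^2$ i.i.d. samples with mean $R$ and variance at most $\bar\sigma^2$, and corrupt each independently with probability $\varepsilon$. With probability at least $1-\delta_1$,*

$$|\mathtt{TRIM}-R|\le\mathcal C\bar\sigma\big(\sqrt\varepsilon+\sqrt{\ell/M}\big).$$

• **Thresholding and Update.** Fix

$$L\ge\max\Big\{\log\frac{8NT}{\delta_1},\ \frac{\ell}{3(1-2\varepsilon)^2}\Big\},\qquad \bar T=\Big\lceil\frac{104L}{3\lambda}\Big\rceil.\tag{4}$$

MM take $L=\log(8NT/\delta_1)$, which satisfies (4) whenever $\varepsilon\le1/5$. For $t\ge1$, define

$$\beta_t=\mathcal C\bar\sigma\Big(\sqrt{\frac{4\ell}{3\lambda t}}+\sqrt\varepsilon\Big),\qquad G_t=\beta_t+\tilde\sigma.$$

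Let $\bar r_t$ be `TRIM` applied to the rewards observed at the pair $x_t$ up to and including time $t$. Given thresholds $H_t\in[0,\infty]$, set $\tilde r_t=\bar r_t$ if $t>\bar T$ and $|\bar r_t|\le H_t$, and set $\tilde r_t=0$ otherwise. Starting from $Q_0=0$, step $t$ changes only the entry $x_t$:

$$Q_{t+1}(x_t)=(1-\alpha)Q_t(x_t)+\alpha\big[\tilde r_t+\gamma\max_aQ_t(s_t',a)\big].\tag{5}$$

`Robust Async-Q` is the case $H_t=G_t$ and $\delta_1=\delta/(4T)$.

### 3.1 Main Results

**Theorem 1.** *Suppose Assumption 1 holds, $T\ge3$, and $\frac{\log T}{\lambda(1-\gamma)T}\le\alpha\le1$. Put $K=(\mathcal C+2)\tilde\sigma/(1-\gamma)$. With probability at least $1-2T\delta_1$:*

*(i) $\|d_t\|\le K$ for all $t\le T$, whatever the thresholds;*

*(ii) if $H_t\ge G_t$ for all $t\ge\lfloor T/2\rfloor$, then*

$$\|d_T\|\le\frac{11K\sqrt{\alpha L}+\mathcal C\bar\sigma\sqrt\varepsilon}{1-\gamma}.$$

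**Corollary 1.** *Under Assumption 1 and (2), with probability at least $1-\delta$, `Robust Async-Q` satisfies*

$$\|d_T\|\le\mathcal O\left(\frac{\tilde\sigma}{(1-\gamma)^{5/2}}\sqrt{\frac{\log T\,\log(NT/\delta)}{\lambda T}}+\frac{\bar\sigma\sqrt\varepsilon}{1-\gamma}\right).\tag{6}$$

*In particular, (3) holds.*

Here and below, the constant in $\mathcal O(\cdot)$ is universal for $\varepsilon\le0.499$. Closer to $1/2$, it depends on $\varepsilon$ alone.

**Discussion of Theorem 1.** The corruption term in (6) does not contain $\lambda$, so it matches the lower bound in Theorem 3 of MM. Moreover, $H_t=\infty$ is allowed, so no threshold is needed after the burn-in.

**Remark 1.** No algorithm has a uniform constant in (3) as $\varepsilon\uparrow1/2$. This follows from the standard two-point argument. Take one state and one action, and let $q=\varepsilon/(1-\varepsilon)>0$ and $c=\bar\sigma/\sqrt{q(1-q)}$. In one model, the reward is $0$ and the adversary reports $c$. In the other, the reward is $c$ times a Bernoulli$(q)$ variable and the adversary reports $0$.

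Both models have variance at most $\bar\sigma^2$, and in both the learner sees $c$ times a Bernoulli$(\varepsilon)$ variable. Their values of $Q^*$ differ by $\frac{\bar\sigma}{1-\gamma}\sqrt{\varepsilon/(1-2\varepsilon)}$. For every $T$, any estimator misses by at least half this gap, with probability at least $1/2$, in one of the two models. The growth of $\mathcal C$ is therefore necessary.

**Proof Sketch of Theorem 1.** By Lemma 1, every reward estimate after the burn-in is accurate, so the iterates stay bounded. We use nothing else about the first half of the run. In the second half the reward errors are uniformly small, and the next lemma applies.

**Lemma 2 (Barrier).** *Let $K,L>0$ and $\alpha\in(0,1]$ satisfy $K\ge\|Q^*\|$ and $5\alpha L\le1$. Put $h=K\sqrt{5\alpha L}$ and $\rho=1-\alpha\lambda(1-\gamma)$. There is an event of probability at least $1-2Nn^2e^{-L}$, determined by the first $n$ transitions, on which the following holds. For every $b\ge0$, every initial table with $\|d_0\|\le K$, and all rewards with $|\tilde r_t-R(x_t)|\le b$ for $t<n$, the recursion (5) satisfies*

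$$\|d_t\|\le B_t:=K\rho^t+\frac{b+2h}{1-\gamma}\qquad(0\le t\le n).$$

Appendix B proves Lemma 1. Appendix C proves Lemma 2, Theorem 1 and Corollary 1.

## 4. Reward-Agnostic Guarantees

When $\tilde\sigma$ is unknown, MM fix an integer $p\ge1$ and define `Robust Async-RAQ` by

$$H_t=t^p\Big[1+\mathcal C\Big(\sqrt{\frac{4\ell}{3\lambda t}}+\sqrt\varepsilon\Big)\Big],\qquad \delta_1=\frac{\delta^2}{512N^2T^{2p+3}}.\tag{7}$$

We take equality in (4) and, as MM do, treat $p$ as a constant. The next result implies their Theorem 4.

**Corollary 2.** *Under Assumption 1 and (2), with probability at least $1-\delta$, `Robust Async-RAQ` satisfies (6) with $\tilde\sigma$ replaced by $\tilde\sigma^{1+1/(2p)}$.*

**Main Takeaway.** The extra factor only pays for the time that $t^p$ needs to reach $\tilde\sigma$. The choice $H_t=\infty$ is also reward-agnostic, and attains (6) without this factor.

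### 4.1 Extension to a Single Trajectory

Now let $Z_t=(s_t,a_t,s_{t+1})$ be the stationary chain generated by $\mu$. Let $\bar\tau$ be its mixing time at total variation distance $1/4$, and put $\tau=\bar\tau\lceil\log_2(2T/\delta)\rceil$. The Markovian algorithm of MM retains only $Z_0,Z_\tau,Z_{2\tau},\dots$. Indexed by retained samples, it is `Robust Async-RAQ` with the factor $t^p$ in (7) replaced by $(\tau t)^p$. The next result implies their Theorem 6.

**Corollary 3.** *Suppose Assumption 1 holds, $T>\tau\bar T$, and $\alpha=\frac{\tau\log T}{\lambda(1-\gamma)T}\le1$. With probability at least $1-\delta$, the final error is*

$$\mathcal O\left(\frac{\tilde\sigma^{1+1/(2p)}}{(1-\gamma)^{5/2}}\sqrt{\frac{\tau\log T\,\log(NT/\delta)}{\lambda T}}+\frac{\bar\sigma\sqrt\varepsilon}{1-\gamma}\right).$$

Both corollaries are proved in Appendix D.

## 5. Conclusion and Future Work

The three upper bounds of MM follow from one barrier lemma and a scalar estimation bound. Our barrier has the same height in every coordinate. It would be interesting to know whether a variance-dependent barrier gives an equally short proof with $(1-\gamma)^{-2}$ in place of $(1-\gamma)^{-5/2}$.

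## Appendix A. Standard Facts

Besides the Markov, Chebyshev and Cauchy–Schwarz inequalities, we use

$$e^y\le1+y+y^2\qquad(y\le1).\tag{8}$$

We also use three textbook tail bounds for a binomial variable $Z$ with $M$ trials (Chung and Lu, 2006; Hoeffding, 1963). For $k,\eta>0$,

$$\mathbb P(Z\ge k)\le e^{-k/12}\ \text{ if }\ \mathbb EZ\le\tfrac58k,\qquad \mathbb P(Z\le k)\le e^{-k/24}\ \text{ if }\ \mathbb EZ\ge\tfrac43k,\tag{9}$$

$$\mathbb P(Z\ge\mathbb EZ+\eta M)\le e^{-2\eta^2M}.\tag{10}$$

## Appendix B. Proof of Lemma 1

Shift and scale so that the clean samples $X_i$ have mean $0$ and $\bar\sigma=1$. Since $\frac23\ell\le\log(4/\delta_1)\le\ell$,

$$12\varepsilon+109\ell/M\le\zeta\le12\varepsilon+152\ell/M.$$

As $5\sqrt{152}<100$, an error of at most $5\sqrt\zeta$ is enough.

**Case I: $\zeta\le1/2$.** Here $\varepsilon\le\zeta/12\le1/24$ and $M\ge218\ell>400$, so $k:=\zeta m\ge50\ell$. In $\mathcal D_1$, at least $k$ points are $\le u$ and at most $k$ are $<u$. Symmetrically, at least $k$ points are $\ge v$ and at most $k$ are $>v$. Each of the following three statements fails with probability at most $e^{-\ell}$.

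*(a) With $A=\sqrt{2/\zeta}$, fewer than $k$ points of $\mathcal D_1$ are corrupted or have $|X_i|>A$.* Each point is of this kind with probability at most $\zeta/12+\zeta/2\le5\zeta/8$, so (9) applies. Statement (a) forces $-A\le u\le v\le A$.

*(b) More than $k$ points of $\mathcal D_1$ are uncorrupted and at most $q$,* where $q$ is a quantile satisfying $\mathbb P(X_i<q)\le3\zeta/2\le\mathbb P(X_i\le q)$. Each point is of this kind with probability at least $\frac{23}{24}\cdot\frac32\zeta\ge\frac43\zeta$, so (9) applies. Statement (b) forces $u\le q$.

For a point $i$ of $\mathcal D_2$, let $E_i$ be the event that it is corrupted or $X_i<q$. Then $\mathbb P(E_i)\le2\zeta$. Define the i.i.d. variables $F_i=A$ on $E_i$, and $F_i=\min\{X_i,A\}$ otherwise.

*(c) The average of the $F_i$ over $\mathcal D_2$ is at most $5\sqrt\zeta$.* By $\mathbb EX_i=0$ and Cauchy–Schwarz,

$$\mathbb EF_i\le2\zeta A-\mathbb E[X_i\mathbf 1_{E_i}]\le3\sqrt{2\zeta},\qquad \mathbb EF_i^2\le2\zeta A^2+1=5.$$

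Take $\theta=\sqrt\zeta/10$. Then $\theta F_i\le1$, and (8) gives $\mathbb Ee^{\theta F_i}\le\exp(3\theta\sqrt{2\zeta}+5\theta^2)$. By Markov's inequality, except with probability $e^{-\ell}$, the average is at most

$$3\sqrt{2\zeta}+5\theta+\frac{\ell}{\theta m}\le\Big(3\sqrt2+\frac12+\frac15\Big)\sqrt\zeta<5\sqrt\zeta.$$

Under (a) and (b), each clipped observation in $\mathcal D_2$ is at most $F_i$. Hence (c) gives $\mathtt{TRIM}\le5\sqrt\zeta$. The mirror images of (b) and (c) give the lower bound. The total failure probability is at most $5e^{-\ell}\le\delta_1$.

**Case II: $\zeta>1/2$.** Put $A=2/\sqrt{1-2\varepsilon}$. A point is corrupted or has $|X_i|>A$ with probability at most $\frac12-\frac{1-2\varepsilon}4$. By (10) and the assumption on $M$, fewer than half the points are of this kind, except with probability $e^{-\ell}$. Every median then lies in $[-A,A]$. Finally, $A\le\mathcal C\sqrt\varepsilon$ if $\varepsilon\ge1/4$, and $A\le2\sqrt2\le5\sqrt\zeta$ otherwise. ∎

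## Appendix C. Proof of Theorem 1

### C.1 Proof of Lemma 2

Let $w_t=R(x_t)+\gamma V^*(s_t')-Q^*(x_t)$. By (1), this is $\gamma V^*(s_t')$ minus its conditional mean given $x_t$. Therefore

$$\mathbb E[w_t|x_t]=0,\qquad \mathbb E[w_t^2|x_t]\le K^2,\qquad |w_t|\le2K.$$

Put $g_t=(1-\gamma)K\rho^t$. Both $g_t$ and $h$ lie in $[0,K]$, and the barrier satisfies

$$B_t-B_{t+1}=\alpha\lambda g_t,\qquad(1-\gamma)B_t=g_t+b+2h.\tag{11}$$

For a pair $x$ and a sign $\omega\in\{-1,1\}$, define

$$I_t=\mathbf 1\{x_t=x\},\qquad U_t=\omega w_t-g_t-h,\qquad\xi_t=I_tU_t+\lambda g_t.$$

Each $\xi_t$ is a fixed function of the $t$-th transition, so these variables are independent.

**Step 1. The walk never rises by more than $h$.** Let $\theta=h/(5K^2)$. Then $\theta U_t\le1$ and $\mathbb E[U_t^2|x_t]\le K^2+(2K)^2$. By (8),

$$\mathbb E[e^{\theta U_t}|x_t]\le1-\theta(g_t+h)+5\theta^2K^2=1-\theta g_t.$$

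Consequently $\mathbb Ee^{\theta\xi_t}\le(1-\lambda_x\theta g_t)e^{\lambda\theta g_t}\le1$. By Markov's inequality, any given sum of consecutive $\xi_j$ exceeds $h/\alpha$ with probability at most $e^{-\theta h/\alpha}=e^{-L}$. A union bound shows that, with probability at least $1-2Nn^2e^{-L}$,

$$\alpha\sum_{j=k}^t\xi_j\le h\qquad\text{for all }x,\ \omega,\text{ and }0\le k\le t<n.\tag{12}$$

**Step 2. The error never crosses the barrier.** Assume (12). We have $\|d_0\|\le B_0$. Suppose $\|d_j\|\le B_j$ for all $j\le t$, where $t<n$, and fix $x$ and $\omega$.

At a step $j\le t$, the bracket in (5) differs from $Q^*(x_j)+w_j$ by at most $b+\gamma\|d_j\|$. Hence

$$\omega d_{j+1}(x)\le(1-\alpha I_j)\,\omega d_j(x)+\alpha I_j(\omega w_j+b+\gamma B_j).$$

Set $z_j=\omega d_j(x)-B_j+h$. Substituting and using (11), we get

$$\begin{aligned}z_{j+1}&\le(1-\alpha I_j)z_j+\alpha I_j\big(\omega w_j+b+h-(1-\gamma)B_j\big)+B_j-B_{j+1}\\&=(1-\alpha I_j)z_j+\alpha\xi_j\\&\le\max\{z_j,0\}+\alpha\xi_j.\end{aligned}$$

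Since $z_0\le0$, there is a last index $k\le t$ with $z_k\le0$. Summing from that index and applying (12) gives $z_{t+1}\le\alpha\sum_{j=k}^t\xi_j\le h$. This says that $\omega d_{t+1}(x)\le B_{t+1}$. As $x$ and $\omega$ were arbitrary, the induction is complete. ∎

### C.2 Completing the Proof

**Step 1. The reward estimates are accurate.** Fix $x$ and $\bar T<t<T$. The number of visits to $x$ up to time $t$ is binomial with mean at least $\lambda t$. By (4), $\frac34\lambda t\ge26L$. So by (9), the count exceeds $\frac34\lambda t$ except with probability $e^{-L}$.

Condition on a sequence of transitions for which all these count bounds hold. The data set behind each $\bar r_t$ with $t>\bar T$ then has a fixed size

$$M\ge\tfrac34\lambda t\ge26L\ge8\ell/(1-2\varepsilon)^2,$$

and Lemma 1 applies to it. Thus, except with probability $NTe^{-L}+T\delta_1\le\frac98T\delta_1$,

$$|\bar r_t-R(x_t)|\le\beta_t,\quad\text{and hence}\quad|\bar r_t|\le G_t,\qquad\text{for all }\bar T<t<T.\tag{13}$$

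**Step 2. Part (i).** For $t>\bar T$ we have $\beta_t\le\mathcal C\bar\sigma(\sqrt{1/26}+\sqrt{1/2})\le\mathcal C\bar\sigma$. So (13) gives $|\tilde r_t|\le(\mathcal C+1)\tilde\sigma$ at every step. Induction in (5) yields $\|Q_t\|\le(\mathcal C+1)\tilde\sigma/(1-\gamma)$, and (1) then gives $\|d_t\|\le K$.

**Step 3. Part (ii).** If $\alpha L>1/121$, part (i) already gives the claim. So assume $\alpha L\le1/121$, and put $t_0=\lfloor T/2\rfloor\ge T/3$. Since $1/(\lambda T)\le\alpha$,

$$\bar T\le36L/\lambda\le36\alpha LT<t_0.$$

By (13), no estimate is rejected from time $t_0$ on. For these times,

$$|\tilde r_t-R(x_t)|\le\beta_{t_0}\le b:=2K\sqrt{\alpha L}+\mathcal C\bar\sigma\sqrt\varepsilon.$$

Apply Lemma 2 to the last $n=T-t_0\ge T/2$ transitions, with initial table $Q_{t_0}$. The randomness of this table is harmless, because the lemma holds for all admissible initial tables at once. The additional failure probability is at most $2NT^2e^{-L}\le T\delta_1/4$. Since $\rho^n\le T^{-1/2}\le\sqrt{\alpha L}$, we obtain

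$$\|d_T\|\le K\sqrt{\alpha L}+\frac{b+2K\sqrt{5\alpha L}}{1-\gamma}\le\frac{(3+2\sqrt5)K\sqrt{\alpha L}+\mathcal C\bar\sigma\sqrt\varepsilon}{1-\gamma}.$$

As $3+2\sqrt5<11$, this proves Theorem 1. ∎

**Proof of Corollary 1.** Condition (2) gives $T\ge3$ and $\alpha<1$. Take equality in (4), so that $L=\mathcal O(\log(NT/\delta))$. Substituting $\alpha$ and $K$ into Theorem 1(ii) gives (6), with failure probability at most $2T\delta_1=\delta/2$. Since $\lambda\le1\le\log T$, (6) implies (3).

For $\varepsilon>1/5$, MM's burn-in may end before the one in (4). Between the two times, the threshold itself enforces $|\tilde r_t|\le G_t\le(\mathcal C+1)\tilde\sigma$. The proof uses nothing else about those steps, so the result also holds with MM's burn-in. ∎

## Appendix D. Proofs of Corollaries 2 and 3

First suppose that the $n=\lceil T/\tau\rceil$ retained transitions are i.i.d.; for Corollary 2, take $\tau=1$. Since $T/\tau\le n\le T$ and $n>\bar T$, Theorem 1 applies with horizon $n$. It fails with probability at most $2n\delta_1\le\delta/2$, and $L=\mathcal O(p\log(NT/\delta))$.

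If $(\tau\lfloor n/2\rfloor)^p\ge\tilde\sigma$, then $H_t\ge G_t$ for all $t\ge\lfloor n/2\rfloor$, and part (ii) gives the claim. Otherwise $\tilde\sigma^{1/p}>\tau n/3\ge T/3$. Part (i) then bounds the error by $K\le K\tilde\sigma^{1/(2p)}\sqrt{3/T}$, which also gives the claim. This proves Corollary 2.

For Corollary 3, we use the same reduction to independent samples as MM. After $j\bar\tau$ steps, a chain started anywhere is within $2^{-j}$ of stationarity in total variation (Levin and Peres, 2017, Section 4.5). So each retained transition, given the earlier retained ones, has a law within $\delta/(2T)$ of the stationary law. Coupling them one at a time shows that their joint law is within $\delta/2$ of the i.i.d. law.

The good event of Theorem 1 depends only on the retained transitions and on their clean rewards and coins. Given the transitions, these rewards and coins have the same law in both models. The event therefore has probability at least $1-\delta$ under Markov sampling. ∎
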